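\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{{\cal X}}
\def\C{\mathcal C}
\def\E{{\bf E}}
\def\F{\mathbb F}
\def\PS{\mathsf{PSPACE}}
\def\PH{\mathsf{PH}}
\def\NP{\mathsf{NP}}
\def\BPP{\mathsf{BPP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Complexity of Finding Predictors\\ for Arbitrary Families of Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence is drawn from an unknown member of a known family $\C$ of stochastic processes, and its symbols have to be forecast one at a time. For every $\C$, some Bayesian mixture comes within $O(\log n)$ of the least possible worst-case Kullback--Leibler loss over $n$ steps, and it has been asked how to construct such a predictor. We determine the complexity of near-optimal prediction for families that come with a polynomial-time simulator. For every $0<\alpha<1$, coming within $O(n^\alpha)$ of the optimum is $\PS$-complete. A discrete Bayesian mixture computable in polynomial space always achieves it, and there is a fixed family on which every predictor that achieves it can be used to solve any problem in $\PS$. Mere consistency is as hard when the error is not averaged over time. We also show that approximating the Shannon capacity of a channel given by a circuit is $\PS$-complete.

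It follows that, unless the polynomial hierarchy collapses, near-optimal prediction may require a prior that cannot be sampled in polynomial time, even with an $\NP$ oracle. The lower bounds apply to predictors of any form and use no cryptographic assumptions.
\end{abstract}

\section{Introduction}
A forecaster is shown the symbols $x_1,x_2,\dots$ of a binary sequence, and before each of them announces the probability that it is~1. The sequence is drawn from a measure $\mu$, about which the forecaster knows only that it lies in a family $\C$. D.~Ryabko \cite{R10} studied this problem with no assumptions on $\C$. He proved that a family that has a consistent predictor has one of the form $\sum_k w_k\mu_k$ with $\mu_k\in\C$. He also proved that the least worst-case loss over $n$ steps, which is the channel capacity $C_n$ of the family, is attained up to $O(\log n)$ by a single predictor for all $n$. These are existence theorems. The question left open was how to construct an optimal predictor for a given family.

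The contribution of this work is to determine how much computation such a construction needs. For the question to make sense, the family has to be given effectively. We assume that a polynomial-time program simulates the data from a string of parameters, and we assume nothing else. Polynomial space then suffices. It is also necessary, in the sense that a near-optimal predictor for one particular family must be able to evaluate quantified Boolean formulas.

The {\bf motivation} comes from the way predictors are usually built. One chooses a prior from which it is possible to sample, and approximates the resulting Bayesian forecasts. This can always be done by approximate counting, and hence within the polynomial hierarchy $\PH$ \cite{Stockmeyer}. There are reasons to hope that optimal prediction is no harder. The optimization problem is convex, its solution is Bayesian, and the adversary moves only once, by choosing parameters before any data are generated. Our results show that this hope fails unless the hierarchy collapses: choosing the prior is harder than using it.

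{\bf Prior work.}
The equality of minimax loss and capacity is due to Gallager \cite{Gallager} and B.~Ryabko \cite{BR79}. The results of \cite{R10} were strengthened in \cite{R18}, where any predictor is matched up to $O(\log n)$ by a discrete mixture, and where a general method for finding the prior is named as the main open problem. The iteration of Arimoto and Blahut \cite{Arimoto,Blahut} approximates the capacity in time polynomial in the size of the channel matrix, which in our setting is exponential in~$n$.

Efficiently generated distributions are hard to learn under cryptographic assumptions \cite{Kearns}, and prediction of a samplable process is tied to inverting one-way functions \cite{IL}. Hardness of this kind disappears in the presence of an $\NP$ oracle. Stronger lower bounds are known for problems that have interaction or an infinite horizon built into them. These include optimal mistake bounds against an adaptive adversary \cite{Schaefer}, the capacity of Markov channels with feedback \cite{Agarwal}, and the asymptotic capacity of finite-state channels, which is uncomputable \cite{EP}. Our capacity problem concerns one use of a channel, without feedback.

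The closest results are about quantum channels. Deciding whether some output of a quantum circuit is close to the totally mixed state is complete for a class of two-message quantum proofs, and so is approximating the maximum output entropy \cite{KLN}. By a recent theorem of Liu \cite{Liu}, this class is $\PS$. Our Lemma~\ref{l:probe} is a classical statement of the same type, with further properties that are needed for prediction. It rests on Shen's form \cite{Shen} of the interactive proof for $\PS$ \cite{LFKN,Shamir}. The idea of exposing a false transcript through the dependence between its messages and its coins goes back to \cite{AH,Watrous,IKM}. In Theorem~\ref{th:opt} we also use the method of \cite{IW,TV} for turning a learner into an algorithm, together with the self-correction of polynomials \cite{BF,Lipton}.

{\bf The results.}
First, every polynomial-time family has, for every $\alpha>0$, a discrete Bayesian predictor that is computable in polynomial space and has loss at most $C_n+O(n^\alpha)$. Similarly, if the error on the $n$th symbol can be made to vanish uniformly over the family, then this can be done in polynomial space (Theorem~\ref{th:up}).

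We then prove the matching lower bounds. Approximating the capacity of a circuit with $n$ outputs to within $n^\alpha$ is $\PS$-hard for every $\alpha<1$ (Theorem~\ref{th:cap}). There is a family on which the error on the $n$th symbol can be made to vanish, both uniformly and almost surely, but only by $\PS$-hard predictors (Theorem~\ref{th:step}). Finally, there is a family of sublinear capacity on which every predictor with loss $C_n+O(n^\alpha)$, for any $\alpha<1$, is $\PS$-hard (Theorem~\ref{th:opt}). In both families the likelihoods, too, are computable in polynomial time.

Section~\ref{s:pre} contains the definitions and Section~\ref{s:up} the upper bounds. The lower bounds are in Section~\ref{s:low}, which begins with the construction common to all three. Section~\ref{s:disc} describes what remains open.

\section{Preliminaries}\label{s:pre}
Let $\X=\{0,1\}$, and write $x_{1..n}$ for $x_1,\dots,x_n$. Logarithms are binary. A predictor $\rho$ assigns a distribution $\rho(\cdot|x)$ on $\X$ to every finite word $x$, and thereby defines a measure on $\X^\infty$. Conversely, a measure is a predictor, with $\rho(1|x):=1/2$ when $\rho(x)=0$.

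For distributions on a finite set, $d(P,Q):=\sum_y P(y)\log (P(y)/Q(y))$ is the Kullback--Leibler (KL) divergence. The errors of $\rho$ on the $n$th symbol are
$$
\delta_n(\mu,\rho):=d\big(\mu(\cdot|x_{1..n-1}),\rho(\cdot|x_{1..n-1})\big),\qquad
\Delta_n(\mu,\rho):=\big|\mu(1|x_{1..n-1})-\rho(1|x_{1..n-1})\big|,
$$
and its {\em loss} over $n$ steps is
$$
d_n(\mu,\rho):=\sum_{t=1}^n\E_\mu\delta_t(\mu,\rho)=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})}.
$$
\begin{definition}
The predictor $\rho$ predicts $\C$ {\em step by step} if $\E_\mu\Delta_n(\mu,\rho)\to0$ for every $\mu\in\C$. It does so {\em uniformly} if $\sup_{\mu\in\C}\E_\mu\Delta_n(\mu,\rho)\to0$.
\end{definition}

Let $A=\{P_\theta\}$ be a finite set of distributions on a finite set. For a prior $\pi$ put $P_\pi:=\sum_\theta\pi(\theta)P_\theta$. The {\em capacity} of $A$ is
\begin{equation}\label{eq:cap}
C(A):=\max_\pi\sum_\theta\pi(\theta)\,d(P_\theta,P_\pi)=\min_Q\max_\theta d(P_\theta,Q),
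\end{equation}
where the second equality is the theorem of \cite{Gallager,BR79}. Capacity is additive: the set of all products $P_{\theta_1}\times\dots\times P_{\theta_N}$ has capacity $N\,C(A)$. We will also use the identity
\begin{equation}\label{eq:id}
\sum_\theta\pi(\theta)\,d(P_\theta,Q)=\sum_\theta\pi(\theta)\,d(P_\theta,P_\pi)+d(P_\pi,Q).
\end{equation}

\begin{definition}[polynomial-time family]
A family $\C=\{\mu_\theta:\theta\in\{0,1\}^\infty\}$ is {\em polynomial-time} if there are an increasing polynomial $p(n)\ge n$ and a polynomial-time algorithm that, given $1^n$, $\theta_{1..p(n)}$ and $p(n)$ fair coins, outputs $x_{1..n}$ distributed according to $\mu_\theta$. It is {\em explicit} if, in addition, $\mu_\theta(x_{1..n})$ can be computed from $\theta_{1..p(n)}$ and $x_{1..n}$ in polynomial time.
\end{definition}
We write $C_n$ for the capacity of the set of restrictions of the measures in $\C$ to $\X^n$. By~(\ref{eq:cap}), every predictor has $\sup_{\mu\in\C}d_n(\mu,\rho)\ge C_n$.

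An algorithm {\em computes} $\rho$ if, given $x$ and $1^k$, it outputs $\rho(1|x)$ to within $2^{-k}$. A randomized algorithm may fail with probability $1/3$. Our reductions need much less than this.
\begin{definition}[hard predictor]
A function $g:\X^*\to\X$ is a {\em rounding} of $\rho$ if $g(x)=a$ whenever $\rho(a|x)>2/3$. The predictor $\rho$ is {\em $\PS$-hard} if some randomized polynomial-time algorithm, given any rounding of $\rho$ as an oracle, decides a $\PS$-complete problem with error probability at most $1/4$.
\end{definition}
If such a predictor is computable in randomized polynomial time, then $\PS=\BPP$. Indeed, each new oracle query can be answered by comparing with $1/2$ the median of several estimates of $\rho(1|x)$.

\section{Bayes predictors in polynomial space}\label{s:up}
In this section we show that near-optimal predictors, and Bayesian ones in particular, can be computed from the simulator in polynomial space.

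\begin{theorem}\label{th:up}
Let $\C$ be a polynomial-time family.
\begin{itemize}
\item[(i)] For every $\alpha>0$ there is a mixture $\nu=\sum_k w_k\mu_k$, $\mu_k\in\C$, that is computable in polynomial space and satisfies $\sup_{\mu\in\C}d_n(\mu,\nu)\le C_n+O(n^\alpha)$.
\item[(ii)] If some predictor predicts $\C$ step by step uniformly, then so does a predictor computable in polynomial space.
\end{itemize}
\end{theorem}

The case of a fixed horizon is the following lemma. Its proof is the convergence analysis of the Arimoto--Blahut iteration, with rounding added. A Boolean circuit $S(\theta,\omega)$, $\theta\in\{0,1\}^m$, defines the set $A_S=\{P_\theta\}$, where $P_\theta$ is the distribution of the output for uniform~$\omega$.

\begin{lemma}\label{l:ba}
For every circuit $S$ and integer $k\ge1$ there is a positive rational-valued prior $\pi$ such that $d(P_\theta,P_\pi)\le C(A_S)+2/k$ for all $\theta$. The value $\pi(\theta)$ can be computed exactly from $S,k,\theta$ in space polynomial in $|S|$ and $k$.
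\end{lemma}
\begin{proof}
Put $C:=C(A_S)\le m$ and $K:=mk$. Starting from the uniform prior $\pi_0$, define
\begin{equation}\label{eq:upd}
\pi_{i+1}(\theta):=\pi_i(\theta)\Gamma_i(\theta)/Z_i .
\end{equation}
Here $Z_i$ is the normalizer, $D_i(\theta):=d(P_\theta,P_{\pi_i})$, and $\Gamma_i(\theta)$ is a dyadic rational between $2^{D_i(\theta)-1/k}$ and $2^{D_i(\theta)}$, produced by a fixed numerical routine.

We claim that $\log Z_i\le C$. Let $Z':=\sum_\theta\pi_i(\theta)2^{D_i(\theta)}\ge Z_i$ and $\pi':=\pi_i2^{D_i}/Z'$. By~(\ref{eq:id}) and the data-processing inequality,
$$
\log Z'=\sum_\theta\pi'(\theta)D_i(\theta)-d(\pi',\pi_i)\le C+d(P_{\pi'},P_{\pi_i})-d(\pi',\pi_i)\le C.
$$
Since $\pi_K(\theta)\le1$, it follows that $\sum_{i<K}(D_i(\theta)-1/k)\le m+KC$. By convexity of $d$, the prior $\pi:=\frac1K\sum_{i<K}\pi_i$ satisfies the required inequality.

It remains to bound the space. From $\Gamma_i\ge1/2$ and $Z_i\le2^m$ we get $D_i(\theta)\le-\log\pi_i(\theta)\le m+i(m+1)$. Thus the numbers $\Gamma_i(\theta)$, the unnormalized weights $\prod_{j<i}\Gamma_j(\theta)$, and their sums over $\theta$ are dyadic rationals of polynomial length. The probabilities $P_\theta(y)$ are found exactly by enumerating $\omega$. The quantity $D_i(\theta)$ is a sum of exponentially many terms, each of which can be found to exponential precision from the weights of stage $i$. These weights are recomputed whenever they are needed. The recursion has depth $K$, and each level stores polynomially many bits.
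\end{proof}

Simply mixing these priors over all horizons $N$ would not prove the theorem, because the forecast at time $n$ would then involve arbitrarily large $N$. We therefore make the first $N^\alpha$ parameter bits uniform under the $N$th prior.

\begin{proof}[Proof of Theorem~\ref{th:up}]
{\em (i)} We may assume that $1/\alpha$ is an integer. Let $\pi^N$ be the prior on $\{0,1\}^{p(N)}$ that Lemma~\ref{l:ba} gives for horizon $N$ and $k=2$. Put $h_N:=\lceil N^\alpha\rceil$ and
$$
\tilde\pi^N(\theta):=2^{-h_N}\pi^N(\theta\,|\,\theta_{1..h_N})\ge2^{-h_N}\pi^N(\theta),\qquad
\nu:=\sum_{N\ge1}\frac1{N(N+1)}\sum_\theta\tilde\pi^N(\theta)\,\mu_{\theta00\dots}.
$$
Then $d_N(\mu,\nu)\le C_N+1+h_N+\log(N(N+1))$ for all $N$ and all $\mu\in\C$.

Let $x\in\X^n$, and let $\nu_0$ be the mixture with uniform $\theta$. For $N\ge N_0:=p(n)^{1/\alpha}$ the bits $\theta_{1..p(n)}$ are uniform under $\tilde\pi^N$, so these $N$ together contribute $\nu_0(x)/N_0$ to $\nu(x)$. Each of the other terms can be computed to exponential precision in polynomial space. If $\nu_0(x)=0$ then $\nu(x)=0$, and otherwise $\nu(x)\ge2^{-2p(n)}/N_0$. Hence the conditional probabilities can be computed as well.

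{\em (ii)} We use multiplicative weights \cite{FS}. Fix $n$, and put $m:=p(n)$, $\eta:=1/n$ and $K:=mn^2$. For $h:\X^{n-1}\to[0,1]$ let
$$
L(\theta,h):=\E_{\mu_\theta}\big(h(x_{1..n-1})-\mu_\theta(1|x_{1..n-1})\big)^2,\qquad V_n:=\min_h\max_\theta L(\theta,h).
$$
By assumption $V_n\to0$. Run~(\ref{eq:upd}) with $\Gamma_i:=1+\eta L_i$. Here $h_i$ is the Bayesian forecast under $\pi_i$, and $L_i(\theta)$ is a nonnegative multiple of $\eta$ between $L(\theta,h_i)-2\eta$ and $L(\theta,h_i)$. The forecast $h_i$ minimizes the $\pi_i$-average of $L$, so $\ln Z_i\le\eta V_n$. Now $\pi_K(\theta)\le1$ gives $\sum_{i<K}(\eta L_i(\theta)-\eta^2)\le m+K\eta V_n$. By convexity, $h:=\frac1K\sum_{i<K}h_i$ has $L(\theta,h)\le V_n+4/n$ for all $\theta$. Use $h$ as the forecast at time $n$. The space is bounded as in Lemma~\ref{l:ba}.
\end{proof}

{\noindent\bf Example: deterministic sequences.} If the simulator ignores its coins, then $C_n$ is the logarithm of the number of words it can output. These words form an $\NP$ set, so $C_n$ can be found to within 1 by approximate counting, inside $\PH$ \cite{Stockmeyer}. The lower bound on capacity below must therefore use the randomness of the processes.

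{\noindent\bf Example: normalized maximum likelihood.} Besides capacity, \cite{R10} measures the size of a family by $c_n:=\sum_{x\in\X^n}\max_\theta\mu_\theta(x)$. For an explicit family, $2^{p(n)}c_n$ is the number of pairs $(x,i)$ with $1\le i\le2^{p(n)}\mu_\theta(x)$ for some $\theta$. So $\log c_n$, too, can be found to within 1 inside $\PH$. Theorem~\ref{th:cap} shows what it costs to pass from this quantity to the optimal one.

\section{Predictable classes that are hard to predict}\label{s:low}
The idea is as follows. The parameter will contain a claim together with transcripts of an interactive proof of it. Such transcripts prove nothing, since whoever writes them also chooses the verifier's coins. However, a transcript for a false claim must contain a coin that is lucky for the prover. The process outputs a small random part of each transcript, which we call a probe. A predictor with enough computing power can see the luck in the probes, and so tell which claim is being made. On the other hand, probes of random honest transcripts are exactly uniform. We can therefore feed a good predictor with fair coins, and it has to respond with the true claim.

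\subsection{Transcripts and probes}
We read each word $\Phi\in\{0,1\}^s$ as a formula $Q_1\xi_1\dots Q_s\xi_s\,\psi$, where $Q_i\in\{\forall,\exists\}$ and $\psi$ is a conjunction of clauses in which every variable occurs at most three times. Unused variables are allowed. Malformed words, which include $0^s$, are read as formulas with no clauses, and so are true. Deciding the truth of $\Phi$ is $\PS$-complete. (To limit the occurrences of a variable, replace them by new variables, quantified existentially and innermost, and join these to the original by a cycle of implications.)

Let $T$ be the least power of 2 with $T\ge s(s+1)$, let $\F$ be the field with $8T$ elements, and let $\ell:=\log|\F|$. Following \cite{Shen}, we define polynomials $f_T,\dots,f_0$ on $\F^s$. The polynomial $f_T$ is the product over the clauses of $1-\prod_l(1-l)$, where $l$ runs over the literals $\xi_i$ or $1-\xi_i$ of the clause. Each of the others is obtained by a rule
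\begin{equation}\label{eq:rec}
f_{t-1}(a)=G_t\big(a,f_t(a[0]_t),f_t(a[1]_t)\big),
\end{equation}
where $a[r]_t$ denotes $a$ with its coordinate number $i_t$ replaced by $r$, and $G_t(a,y_0,y_1)$ is one of
$$
y_0y_1\ \ (\forall),\qquad 1-(1-y_0)(1-y_1)\ \ (\exists),\qquad (1-a_{i_t})y_0+a_{i_t}y_1\ \ (\text{linearization}).
$$
The rules come in this order. First linearize $\xi_1$ a total of $T-s(s+1)$ times. Then, for $i=s,\dots,1$, linearize each of the $s$ variables and apply $Q_i$ to $\xi_i$. Linearization preserves the values at Boolean points, so $f_0(0,\dots,0)$ is the truth value of $\Phi$. Quantifiers are applied only to multilinear polynomials, so every $f_t$ has degree at most 3 in each variable. Let $Z$ be the set of univariate polynomials over $\F$ of degree at most 3. It is essential that $|Z|=|\F|^4$ is polynomial in~$s$.

A {\em question} is a triple $q=(\Phi,j,a)$ with $0\le j<T$ and $a\in\F^s$. Its {\em answer} is $f(q):=f_j(a)$.

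\begin{definition}[transcript]
A transcript for a question $q$ and a value $v\in\F$ is a sequence $\tau=(z_t,r_t)_{t=1}^T$ in $Z\times\F$ with the following property. Put $a^j:=a$ and $v_j:=v$, and for $t>j$ put $a^t:=a^{t-1}[r_t]_t$ and $v_t:=z_t(r_t)$. Then
$$
v_{t-1}=G_t\big(a^{t-1},z_t(0),z_t(1)\big)\quad(j<t\le T),\qquad v_T=f_T(a^T).
$$
\end{definition}

Transcripts can be recognized in polynomial time. Moreover, one can be constructed in polynomial time for any $(q,v)$. Take all $r_t$ outside $\{0,1\}$, $v_t=0$ for $j<t<T$, and $v_T=f_T(a^T)$. For $t>j$ interpolate $z_t$ from $z_t(r_t)=v_t$, $z_t(0)=v_{t-1}$, and $z_t(1)=1$, $0$ or $v_{t-1}$ for the three types of $G_t$ respectively. For $t\le j$ take $z_t=0$. Whenever a simulator below reads a transcript from its parameter, it replaces an invalid one by this default.

Define $z_t^*(r):=f_t(a^{t-1}[r]_t)$ for $t>j$, and $z_t^*:=0$ for $t\le j$. This element of $Z$ depends only on $q$ and $r_1,\dots,r_{t-1}$. By~(\ref{eq:rec}), for any $r_1,\dots,r_T$ the sequence $(z_t^*,r_t)_{t=1}^T$ is a transcript for $(q,f(q))$. When the $r_t$ are independent and uniform, we call it a {\em random honest transcript}.

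In any transcript for a value $v\ne f(q)$,
\begin{equation}\label{eq:luck}
\text{there is a $t$ with } z_t\ne z_t^* \text{ and } z_t(r_t)=z_t^*(r_t).
\end{equation}
Indeed, take the least $t>j$ with $v_t=f_t(a^t)$. This equality says that $z_t(r_t)=z_t^*(r_t)$, while $z_t=z_t^*$ would give $v_{t-1}=f_{t-1}(a^{t-1})$ by~(\ref{eq:rec}).

\begin{definition}[probe]
A probe of a transcript $\tau$ for $(q,v)$ is a random tuple $y=(t,v',z,w_1,\dots,w_T)$. Its components $t\in\{1,\dots,T\}$, $v'\in\F$ and $z\in Z$ are independent and uniform. We put $w_i:=r_i$ for $i<t$. We put $w_t:=r_t$ if $(v',z)=(v,z_t)$. All other $w_i$ are drawn independently and uniformly from $\F$.
\end{definition}
A probe is written as $b:=\log T+(T+5)\ell$ bits, in the order listed. Each bit is either {\em fresh} (a new fair coin) or {\em set} (copied from $\tau$). Which of the two it is depends only on $v$, $\tau$ and the earlier bits. Denote the distribution of the probe by $P_\tau$, and the uniform distribution on $\{0,1\}^b$ by $U$. Put
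$$
\gamma:=\frac1{2T|\F|^5},\qquad R:=\ell\Big(\frac{T-1}2+|\F|^{-5}\Big),\qquad N(\beta):=8\gamma^{-2}\big\lceil\log(|\F|/\beta)\big\rceil .
$$

\begin{lemma}\label{l:probe}
Fix a question $q$.
\begin{itemize}
\item[(i)] A probe of a random honest transcript has distribution $U$.
\item[(ii)] $d(P_\tau,U)=R$ for every transcript $\tau$.
\item[(iii)] For each $u\in\F\setminus\{f(q)\}$ there is a function $\phi_u:\{0,1\}^b\to[-1,1]$ with $\E_U\phi_u=0$ and the following property. If $\tau$ is a transcript for $(q,v)$, then $\E_{P_\tau}\phi_u=0$ when $v\ne u$, and $\E_{P_\tau}\phi_u\ge\gamma$ when $v=u$.
\item[(iv)] There is a decoder, depending only on $q$, that for every $v$, given independent probes of any $N(\beta)$ transcripts for $(q,v)$, outputs $v$ with probability at least $1-\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
{\em (i)} Given $(t,v',z)$, the elements $w_i=r_i$, $i<t$, are independent and uniform. They determine $z_t^*$, and hence whether $w_t$ is $r_t$ or a new random element. In both cases $w_t$ is conditionally uniform, and so are the later $w_i$.

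{\em (ii)} On the support of $P_\tau$, the quantity $\log(P_\tau(y)/U(y))$ is the number of set bits. Its mean is~$R$.

{\em (iii)} Given $y$, compute $z_t^*$ using $w_1,\dots,w_{t-1}$ in place of $r_1,\dots,r_{t-1}$. Let $W(y)$ be the set of roots of $z-z_t^*$ if $z\ne z_t^*$, and the empty set otherwise. Then $|W(y)|\le3$, and $W(y)$ depends only on $t,z,w_1,\dots,w_{t-1}$. Define
$$
\phi_u(y):={\bf1}\{v'=u\}\Big({\bf1}\{w_t\in W(y)\}-\frac{|W(y)|}{|\F|}\Big).
$$
Given the components that precede $w_t$, this has mean 0 whenever $w_t$ is fresh. Under $U$ it is always fresh, and if $v\ne u$ it is fresh whenever $v'=u$. This proves the two equalities. If $v=u$, the only contribution comes from the events $(v',z)=(v,z_t)$. Writing $W_t$ for the corresponding sets and using~(\ref{eq:luck}), we get
$$
\E_{P_\tau}\phi_u=\frac1{T|\F|^5}\sum_{t=1}^T\Big({\bf1}\{r_t\in W_t\}-\frac{|W_t|}{|\F|}\Big)\ge\frac{1-3/8}{T|\F|^5}\ge\gamma.
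$$

{\em (iv)} Output the first $u\ne f(q)$ for which the average of $\phi_u$ over the probes is at least $\gamma/2$. If there is none, output $f(q)$. By (iii) and Hoeffding's inequality, each average falls on the wrong side of $\gamma/2$ with probability at most $\exp(-N(\beta)\gamma^2/8)\le\beta/|\F|$.
\end{proof}

\subsection{Channel capacity}
In \cite{R10} the construction of an optimal predictor is reduced to a sequence of capacity problems. Already their values are hard to approximate.

\begin{theorem}\label{th:cap}
Given a circuit $S$ with $n$ output bits, the capacity $C(A_S)$ can be found to within $1/k$ in space polynomial in $|S|$ and $k$. For every fixed $0<\alpha<1$, finding it to within $n^\alpha$ is $\PS$-hard.
\end{theorem}
Note that the capacity always lies between 0 and $n$.
\begin{proof}
For the prior of Lemma~\ref{l:ba}, $\max_\theta d(P_\theta,P_\pi)$ lies between $C(A_S)$ and $C(A_S)+2/k$. Replacing $k$ by $4k$ and evaluating this maximum numerically gives the first statement.

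For the second, given $\Phi$ let $q:=(\Phi,0,(0,\dots,0))$, and let $A$ consist of the $P_\tau$ for all transcripts $\tau$ for $(q,1)$. By~(\ref{eq:id}) and Lemma~\ref{l:probe}(ii),
$$
C(A)=R-\min_\pi d(P_\pi,U).
$$
If $\Phi$ is true, then $C(A)=R$ by Lemma~\ref{l:probe}(i). If $\Phi$ is false, then $\E_{P_\pi}\phi_1-\E_U\phi_1\ge\gamma$ for every $\pi$, and Pinsker's inequality gives $C(A)\le R-\gamma^2/2$.

Let $S$ read $N$ transcripts for $(q,1)$ and output an independent probe of each. Then $n=Nb$, and $C(A_S)=N\,C(A)$ is either equal to $NR$ or at most $NR-N\gamma^2/2$. Take $N:=(5b\gamma^{-2})^{\lceil1/(1-\alpha)\rceil}$, which is polynomial in $s$. The gap then exceeds $2n^\alpha$.
\end{proof}

Hardness of the value does not by itself make prediction hard. In the proof just given, the uniform distribution is an optimal predictor whenever $\Phi$ is true. In the next two theorems the predictor is forced to disclose the answer.

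\subsection{Prediction without time averaging}
\begin{theorem}\label{th:step}
There is an explicit polynomial-time family $\C$ with the following properties.
\begin{itemize}
\item[(i)] Some predictor $\rho_*$ satisfies $\sup_{\mu\in\C}\E_\mu\delta_n(\mu,\rho_*)\to0$, and $\delta_n(\mu,\rho_*)\to0$ $\mu$-almost surely for every $\mu\in\C$.
\item[(ii)] Every predictor that predicts $\C$ step by step is $\PS$-hard.
\end{itemize}
\end{theorem}
By Pinsker's inequality, $\rho_*$ predicts $\C$ step by step uniformly. In (ii), neither uniformity nor any rate of convergence is assumed. The probes themselves are unpredictable, so we transmit them through rare events, which have little effect on any single conditional probability.

\begin{proof}
{\em Step 1: the family.}
The process runs in stages $s=1,2,\dots$. In stage $s$ it reads from $\theta$ a word $\Phi_s\in\{0,1\}^s$, a value $v^{(s)}\in\{0,1\}$, and $N(2^{-s})$ transcripts for $(q_s,v^{(s)})$, where $q_s:=(\Phi_s,0,(0,\dots,0))$. It forms a {\em data word}, consisting of $\Phi_s$ followed by an independent probe of each transcript. The length $M_s$ of this word depends only on $s$, and is polynomial in $s$.

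Let $\epsilon_s:=2^{-\lceil\log(s+1)\rceil}$. For each data bit $u$ in turn, the process outputs a group of $(s+M_s)/\epsilon_s$ independent symbols, each equal to 1 with probability $u\epsilon_s$. It ends the stage by outputting $v^{(s)}$, at a time $n_s$ that does not depend on~$\theta$.

This family is polynomial-time. It is also explicit. Different probes are independent, and the bits of one probe are independent given its first three components, which take polynomially many values.

{\em Step 2: the predictor $\rho_*$.}
At each time $n\ne n_s$ of stage $s$, let $\rho_*$ give the symbol 1 probability $\epsilon_s$. The true conditional probability lies in $[0,\epsilon_s]$, so by convexity $\delta_n\le-\log(1-\epsilon_s)\le2\epsilon_s$.

At time $n_s$, estimate each data bit by the maximum of its group. The whole data word is recovered except with probability $M_se^{-s-M_s}\le2^{-s}$. Apply the decoder of Lemma~\ref{l:probe}(iv), and give its output probability $1-\epsilon_s$ (an output outside $\{0,1\}$ is read as 0). Then $\delta_{n_s}\le2\epsilon_s$ outside an event of probability at most $2^{1-s}$, and $\delta_{n_s}\le\log(1/\epsilon_s)$ always. This gives the uniform convergence in (i), and the Borel--Cantelli lemma gives the almost sure convergence.

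{\em Step 3: honest priors.}
Let $\rho$ predict $\C$ step by step. Given any sequence $\Phi_1,\Phi_2,\dots$, consider the prior under which $v^{(s)}$ is the truth value of $\Phi_s$ and all transcripts are independent random honest ones. Let $\lambda$ be the resulting mixture. By Lemma~\ref{l:probe}(i), under $\lambda$ all probes consist of independent fair coins. Put
$$
e(\Phi_1,\dots,\Phi_s):=\lambda\big\{\rho(v^{(s)}|x_{1..n_s-1})\le2/3\big\}.
$$
Every $\mu_\theta$ in the mixture outputs $v^{(s)}$ at time $n_s$ with certainty, so the $\mu_\theta$-probability of this event tends to 0. By dominated convergence, $e(\Phi_1,\dots,\Phi_s)\to0$ along every sequence.

{\em Step 4: the reduction.}
There is a finite sequence $\Phi_1,\dots,\Phi_k$ such that
$$
e(\Phi_1,\dots,\Phi_k,0^{k+1},\dots,0^{s-1},\Phi)\le1/4\quad\text{for all $s>k$ and all $\Phi\in\{0,1\}^s$}.
$$
Otherwise every finite sequence would have a proper extension with $e>1/4$, and repeated extension would contradict Step~3.

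Build into the algorithm the words $\Phi_1,\dots,\Phi_k$ and the truth values of all words of length at most $k$. On an input $\Phi$ of length $s>k$, sample $x_{1..n_s-1}$ from the mixture $\lambda$ of the displayed sequence. This takes polynomial time, since the probes are fair coins and the truth values of the earlier stages are known. Output $g(x_{1..n_s-1})$, where $g$ is the given rounding of $\rho$. This is the truth value of $\Phi$ with probability at least $3/4$.
\end{proof}

\subsection{Optimal rates of convergence}
\begin{theorem}\label{th:opt}
There is an explicit polynomial-time family $\C$ with $C_n=O(n/\log n)$ such that every predictor $\rho$ that satisfies
\begin{equation}\label{eq:near}
\sup_{\mu\in\C}d_n(\mu,\rho)\le C_n+O(n^\alpha)\quad\text{for some $\alpha<1$}
\end{equation}
is $\PS$-hard.
\end{theorem}
Two difficulties are new here. First, the worst-case loss must be essentially the same for all formulas, since otherwise the predictor could neglect the cheaper ones. We arrange this by pairing each fresh bit with a set bit. Second, the predictor may err on $n^\alpha$ answers, and it sees the earlier answers before it gives the next one. Thus it only learns $f_j$ approximately from examples. We remove the errors by interpolation, and supply the examples by induction on~$j$.

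\begin{proof}
{\em Step 1: the family.}
The sequence is divided into rounds. Round $i$ consists of a {\em data bit}, a {\em companion bit}, an {\em answer bit}, and $\lfloor\log i\rfloor$ zeros. Each data bit is fresh or set, as described below. In every round one new bit of $\theta$ is read for the companion. If the data bit is fresh, the companion is set to this bit of $\theta$. If the data bit is set, the companion is a fresh coin. Thus exactly one of the two is fresh. The answer bit is 0 unless stated otherwise.

The first data bits are set. They are copied from $\theta$ until they form a {\em header} $1^{s-1}0\,\Phi\,j$, where $\Phi\in\{0,1\}^s$ and $j\in\{0,\dots,T-1\}$ is written with $\log T$ bits. The header takes $h:=2s+\log T$ rounds. (If no 0 appears, it never ends.)

The header is followed by {\em blocks} $k=1,2,\dots$. Let $\beta_k:=(2\ell k^2)^{-2}$. For block $k$ the process reads from $\theta$ a point $a^{(k)}\in\F^s$, a value $v^{(k)}\in\F$, and $N(\beta_k)$ transcripts for the question $(\Phi,j,a^{(k)})$ and the value $v^{(k)}$. The data bits of the block are the bits of $a^{(k)}$, which are set, then an independent probe of each transcript, and then $\ell$ fresh bits. In these last $\ell$ rounds the answer bits spell out $v^{(k)}$.

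The first $n$ symbols involve only $s,k\le n$, so the family is polynomial-time. It is explicit, because $\mu_\theta(x)$ is either 0 or $2^{-F}$, where $F$ is the number of fresh bits in $x$, and a scan of $x$ determines which. Let $m(n)=O(n/\log n)$ be the number of rounds begun by time~$n$.

{\em Step 2: the capacity.}
Define a predictor $\rho_*$ as follows. It gives probability $1/2$ to each value of a data or companion bit. It predicts with certainty the padding zeros and the unused answer bits, whose positions are determined by the past. In block $k$ it applies the decoder of Lemma~\ref{l:probe}(iv), and gives probability $1-\beta_k$ to each bit of the decoded value.

For any $\mu\in\C$, a fresh bit contributes 0 to $\log(\mu/\rho_*)$ and a set bit contributes 1. The expected contribution of the answer bits of block $k$ is at most
$$
\ell\Big(\log\frac1{1-\beta_k}+\beta_k\log\frac1{\beta_k}\Big)\le4\ell\sqrt{\beta_k}=\frac2{k^2}.
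$$
Hence
\begin{equation}\label{eq:cn}
C_n\le\sup_{\mu\in\C}d_n(\mu,\rho_*)\le m(n)+4.
\end{equation}

{\em Step 3: a near-optimal predictor gets most answers right.}
Let $\rho$ satisfy~(\ref{eq:near}), and let $g$ be a rounding of it. Fix a header $(\Phi,j)$. Consider the prior under which the points $a^{(k)}$ and the bits read for the companions are uniform, $v^{(k)}=f_j(a^{(k)})$, and the transcripts are random honest ones, all random choices being independent. Let $\lambda$ be the mixture. By Lemma~\ref{l:probe}(i), under $\lambda$ the data and companion bits after the header are independent fair coins. The answers $f_j(a^{(k)})$ are functions of earlier data bits.

Let $n$ be the time at which block $B$ ends, and let $m:=m(n)$. On $\X^n$, each $\mu_\theta$ in the mixture gives probability $2^{-m}$ to every word in its support. So the prior average of $d_n(\mu_\theta,\rho)$ is $\E_\lambda\log(1/\rho(x_{1..n}))-m$. Split the logarithm into a sum over the symbols. Every term is nonnegative. Each of the $2(m-h)$ data and companion bits after the header is uniform given the past, and so contributes at least 1 in expectation. Let $\Lambda$ be the expected contribution of the answer bits. From~(\ref{eq:near}) and~(\ref{eq:cn}) we get
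$$
2(m-h)+\Lambda-m\le m+4+O(n^\alpha),\qquad\text{that is,}\qquad\Lambda\le2h+4+O(n^\alpha),
$$
with a constant that does not depend on the header.

Call a block {\em bad} if $g$ mispredicts one of the $\ell$ bits of its answer. Such a bit has $\rho$-probability at most $2/3$, so its term exceeds $1/2$. The expected number of bad blocks among the first $B$ is therefore at most $2\Lambda$. Block $k$ has at most $\mathrm{poly}(s)\log(2k)$ rounds, so $n\le\mathrm{poly}(s)\,B\log^2(2B)$. Since $\alpha<1$, there is a constant $\kappa$, depending only on $\rho$, such that for $B:=(2s)^\kappa$ and every header
\begin{equation}\label{eq:bad}
\frac1B\sum_{k=1}^B\lambda\{\text{block $k$ is bad}\}\le\frac{2\Lambda}B\le\frac1{40\,T(3s+1)}.
\end{equation}

{\em Step 4: from examples to a procedure for $f_j$.}
Choose $k$ uniformly from $\{1,\dots,B\}$, and draw from $\lambda$ the part $x$ of the sequence that precedes block $k$. This requires only fair coins and the values of $f_j$ at fewer than $B$ points.

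Define a randomized procedure $H_x(a)$, for $a\in\F^s$, as follows. Extend $x$ by one block whose point is $a$ and whose other data and companion bits are fair coins. Fill in each of the $\ell$ bits of the answer by applying $g$ to the word built so far, and return these $\ell$ bits. For uniform $a$, this block can be coupled with block $k$ of $\lambda$ so that the two agree until $g$ first errs on the answer. Thus $H_x(a)=f_j(a)$ unless that block is bad. By~(\ref{eq:bad}) and Markov's inequality, with probability at least $1-1/(10T)$ the word $x$ is {\em good}, meaning that
$$
\Pr\{H_x(a)\ne f_j(a)\}\le\frac1{4(3s+1)}\quad\text{for uniform $a$}.
$$

A good $x$ allows us to evaluate $f_j$ at every point $a$. Fix $3s+1$ distinct nonzero elements $u\in\F$, choose $a'\in\F^s$ uniformly, and run $H_x(a+ua')$ for each of them. Each of these points is uniform, so all the results are correct with probability at least $3/4$. The polynomial $u\mapsto f_j(a+ua')$ has degree at most $3s$, so interpolation at $u=0$ then gives $f_j(a)$. Taking the majority of $O(\log(TB))$ repetitions reduces the error probability to $1/(10(2TB+1))$. Call the resulting procedure $\hat f_j$. It runs in polynomial time and uses only $x$ and $g$.

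{\em Step 5: the reduction.}
Given $\Phi$, let $\hat f_T$ evaluate $f_T$ directly. For $j=T-1,\dots,0$ carry out Step~4 with the header $(\Phi,j)$, obtaining each required value of $f_j$ from two calls to $\hat f_{j+1}$ by~(\ref{eq:rec}). Finally, output $\hat f_0(0,\dots,0)$.

Once its word $x$ has been drawn, $\hat f_j$ makes no calls to $\hat f_{j+1}$. The running times of the $T$ levels therefore add up, and the total is polynomial. The output is the truth value of $\Phi$ unless one of the $T$ words is not good or one of the at most $2TB+1$ calls returns a wrong value. Considering the first such failure, we bound the error probability by $1/10+1/10<1/4$.
\end{proof}

Theorems~\ref{th:up}, \ref{th:step} and~\ref{th:opt} together give the following equivalence.
\begin{corollary}
For every $0<\alpha<1$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $\BPP=\PS$.
\item[(ii)] Every polynomial-time family has a predictor, computable in randomized polynomial time, whose worst-case loss is at most $C_n+O(n^\alpha)$.
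\item[(iii)] Every polynomial-time family that can be predicted step by step uniformly is predicted step by step by a predictor computable in randomized polynomial time.
\end{itemize}
\end{corollary}

Call a measure on $\{0,1\}^\infty$ {\em samplable} if its first $n$ bits can be generated from fair coins in time polynomial in $n$, possibly with an oracle from $\PH$.
\begin{corollary}\label{c:prior}
Unless $\PH=\PS$, no Bayesian mixture with a samplable prior predicts the family of Theorem~\ref{th:step} step by step, and none satisfies~(\ref{eq:near}) on the family of Theorem~\ref{th:opt}.
\end{corollary}
\begin{proof}
Such a mixture $\nu$ is itself samplable. By Stockmeyer's theorem \cite{Stockmeyer}, which holds relative to any oracle, the number of coin sequences that produce a given word can be approximated to within a factor of $1.1$ in polynomial time with an oracle from $\PH$. Comparing the approximations of $\nu(x0)$ and $\nu(x1)$ gives a rounding of $\nu$ that lies in $\PH$. If $\nu$ is $\PS$-hard, then $\PS\subseteq\BPP^{\PH}=\PH$.
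\end{proof}

\section{Discussion}\label{s:disc}
The results of \cite{R10,R18} say that, as far as the loss $d_n$ is concerned, almost nothing is given up by considering only Bayesian predictors. By Theorem~\ref{th:up}, the minimax version of this statement survives when the predictor has to be computed in polynomial space. By Corollary~\ref{c:prior}, it fails when the prior has to be samplable, unless the polynomial hierarchy collapses. This is so even if the posterior is then computed at no cost. An efficient general construction of optimal predictors must therefore assume more about the family than a fast simulator and a tractable likelihood.

One natural question is not settled here. If $C_n=o(n)$, Theorem~\ref{th:up} gives a polynomial-space predictor with $d_n(\mu,\nu)=o(n)$, that is, a predictor consistent in expected average KL divergence. We do not know whether this weaker goal is $\PS$-hard for some polynomial-time family of sublinear capacity. It is easy for both of our families, because the hard symbols are rare. In our constructions the probes carry polynomially more information than the answers they determine, and this would have to be reversed. For the same reason, it remains open whether capacity is $\PS$-hard to approximate to within a constant factor.

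It would also be useful to know which restrictions on a family bring optimal prediction down to the level of Bayesian inference. For deterministic families the capacity can be approximated within $\PH$. The next case to consider is that of independent observations whose probabilities are computed from the parameter.

\end{document}
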